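\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lcm}{lcm}

\title{\bf Surveillance without switching curves: a cube-root law for equally spaced agents on a fixed route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borkar, Hangal, Arya, Sinha and Vachhani patrol a rectangle with agents equally spaced in time on a Lissajous curve, and move the team to a new curve whenever its size changes. This paper asks what it costs to keep one periodic route and only re-space the agents. We consider point agents in the unit square, an intruder with no speed limit, and the team sizes $n,\dots,n+K-1$ with $K\le n$. Let $\tau\ge1$ bound the product of the top speed and the time between successive agents of the smallest team. We prove that the least sensing radius with which one route guarantees detection for all these sizes has order $n^{-1}\max\{1,K/\tau\}^{1/3}$, up to factors logarithmic in $K$. For $K=n$ and bounded $\tau$ this is $n^{-2/3+o(1)}$. In comparison, switching curves achieves order $n^{-1}$, and every fixed Lissajous curve needs at least order $(n\log n)^{-1/2}$. The lower bound holds for all Lipschitz routes and rests on a sum of greatest common divisors. The route that nearly attains it is scheduled by fractions with prime denominators.
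\end{abstract}

\section{Introduction}

A team of agents with small sensors can guard an area much larger than it sees at one instant, provided that the sensors join into barriers which sweep the area. In the strategy of \cite{iros,source}, $N=a+b$ agents follow one another at equal time intervals along a Lissajous curve with coprime frequencies $a,b$. They always lie on an ellipse, and this ellipse sweeps a rectangle. A sensing radius of order $1/N$ then suffices to detect a moving intruder. At a fixed top speed, the \emph{headway}, which is the time between successive agents, stays bounded as $N$ grows.

The relation $N=a+b$ ties the curve to the size of the team. For this reason, in \cite{source} every addition or removal of an agent makes the whole team transfer to another curve. It would be simpler to store one periodic reference trajectory in all agents and let them spread out evenly along it, however many they are. We therefore ask:
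\begin{quote}
\emph{Is the change of curve necessary? How well can one route, of any shape and speed profile, serve a whole range of team sizes?}
\end{quote}
For repeated coverage alone, one sufficiently dense curve serves every size. For a moving intruder the answer is different.

We work in the unit square, with point agents equally spaced in time and an intruder of unlimited speed. The team sizes are $n,\dots,n+K-1$ with $K\le n$. The product of the top speed and the headway of the $n$-agent team is at most $\tau$, where $\tau\ge1$. Put $\kappa=\max\{1,K/\tau\}^{1/3}$. The results are as follows.
\begin{enumerate}[label=R\arabic*]
\item Every fixed route needs a sensing radius of at least $\kappa/(56\Lambda^{1/3}n)$, where $\Lambda=1+(K/n)\log(2K)$ (Theorem~\ref{thm:lower}). In particular, with sensing radius and headway of the same order as in \cite{source}, one route serves only a bounded number of consecutive sizes.
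\item For $K\ge2$, a fixed Lissajous curve needs a radius of order at least $\sqrt K/n$, up to a factor logarithmic in $n\tau$ (Theorem~\ref{thm:lis}).
\item A suitably designed fixed route works with radius $O(\kappa\log(2K)/n)$ and detects every intruder within two headways (Theorem~\ref{thm:upper}).
\end{enumerate}
Thus the exponent $1/3$ is exact. A logarithmic gap between R1 and R3 remains.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:route} constructs the routes. Section~\ref{sec:comp} compares fixed routes with reconfiguration, and Section~\ref{sec:conc} lists what is left open. The lemmas are proved in the appendix.

\section{Literature survey}\label{sec:lit}

The elliptical formation was introduced in \cite{iros} and made reconfigurable in \cite{source}. Boldrer et al.\ \cite{kuramoto,field} stabilise it by distributed feedback. Their detection guarantee assumes that $a+b$ equals the number of equally spaced agents, or clusters of agents. In \cite{field} they note that reconfiguration requires every agent to learn the new curve, which may limit scalability. Their remedy for failures is to leave the places of the failed agents vacant, and this preserves detection under conditions on which agents fail. These are the closest works. We know of no earlier bounds for one route carrying a variable number of equally spaced agents against a moving intruder.

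Equal spacing on a closed tour is a standard way to keep revisit times small \cite{chev,afshani}. That objective does not depend on whether the sensors form a barrier. Intruders that avoid moving sensors are studied in \cite{dsg,adams}, where the sensor motion is given, and in \cite{francos}, where a sweep is designed for a given team. Here one trajectory has to generate successful sweeps for many teams.

Several tools below are borrowed. Hiding on a free row and a free column is a classical argument in graph searching and in the lion and man problem on grids; see \cite{st,dsz}. The overlap estimate in Lemma~\ref{lem:overlap} is of a type standard in metric Diophantine approximation \cite{harman}. The bound on least common multiples in Theorem~\ref{thm:lis} uses Nair's integral \cite{nair}. We give proofs of the forms that we need.

\section{Preliminaries}\label{sec:pre}

Let $\Omega=[0,1]^2$ and $\T=\mathbb R/\Z$. A \emph{route} is a Lipschitz map $\gamma:\T\to\mathbb R^2$. It specifies both a closed curve and a speed profile. Time is measured in laps, and a team of $N$ agents occupies the points
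\[
\gamma(t+i/N),\qquad i=0,\dots,N-1,
\]
at time $t$. This set repeats after one headway $1/N$.

An \emph{intruder} is a continuous path $[0,\infty)\to\Omega$. It is \emph{detected} if at some time it is at distance at most $r$ from an agent. The route \emph{serves $N$ with radius $r$} if the team of $N$ agents detects every intruder. The objective in \cite{source} is phrased for an intruder starting at the centre. We allow every starting point, as in \cite{field}.

For integers $1\le K\le n$ and a real number $\tau\ge1$, put $I=\{n,\dots,n+K-1\}$ and
\[
r^*(n,K,\tau)=\inf\{r:\text{some route with }\Lip\gamma\le n\tau\text{ serves all }N\in I\text{ with radius }r\}.
\]
If a lap takes $T$ seconds, the top speed is $\Lip\gamma/T$ and the headway of $n$ agents is $T/n$, so their product is at most $\tau$. In the terms of \cite{source}, $n=N_{min}$, $K=N_{extra}+1$, and $\tau$ corresponds to $V_{max}T_{cov}$ divided by the side of the square.

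\medskip
\noindent{\bf Notation:} We write $\rho=nr$, and $\Z_N=\{0,1/N,\dots,(N-1)/N\}\subset\T$. The measure of $E\subset\T$ is $|E|$, the distance from $x$ to $\Z$ is $\|x\|$, and logarithms are natural. Note that $n\le N<2n$ for $N\in I$.
\medskip

For coprime positive integers $a,b$, the Lissajous route is
\[
\gamma_{a,b}(u)=\left(\tfrac12+\tfrac12\cos2\pi au,\ \tfrac12+\tfrac12\sin2\pi bu\right),\qquad
\pi\max\{a,b\}\le\Lip\gamma_{a,b}\le\pi(a+b).
\]
The first lemma is a version of the detection guarantee of \cite{iros,field}.

\begin{lemma}\label{lem:ring}
If $N$ divides $a+b$, then $\gamma_{a,b}$ serves $N$ with radius $\pi/(\sqrt2N)$.
\end{lemma}

The second lemma says that the agents must crowd into every part of the area at some time.

\begin{lemma}\label{lem:crowd}
Suppose a route serves $N$ with radius $r$, and let $R\subset\Omega$ be a closed axis-parallel square of side $w$. Then at some time at least $w/(2r)$ agents are within distance $r$ of $R$.
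\end{lemma}

Taking $R=\Omega$ and $N=n$ shows that $\rho\ge1/2$ is always necessary. The third lemma says that teams of different sizes sample a route almost independently.

\begin{lemma}\label{lem:overlap}
Let $0<\eta\le1/(4n)$. For each $N\in I$ let $t_N\in\T$ be arbitrary, and put $E_N=t_N+\Z_N+[-\eta,\eta]$. Then
\[
\int_\T\Big(\sum_{N\in I}\big(1_{E_N}-|E_N|\big)\Big)^2\le4\eta nK\Lambda,
\qquad\text{where }\Lambda=1+\frac Kn\log(2K).
\]
\end{lemma}

\section{Sensing range on a fixed route}\label{sec:lower}

\subsection{Arbitrary routes}

The idea is to choose a square so small that its average number of agents is well below the number demanded by Lemma~\ref{lem:crowd}. Every team size must then produce a large fluctuation in this square, and Lemma~\ref{lem:overlap} limits how many sizes can do so.

\begin{theorem}\label{thm:lower}
For $1\le K\le n$ and $\tau\ge1$,
\[
r^*(n,K,\tau)\ge\frac1n\max\left\{\frac12,\ \frac1{56}\Big(\frac K{\tau\Lambda}\Big)^{1/3}\right\}.
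\]
\end{theorem}

\begin{proof}
Let $\gamma$ serve all $N\in I$ with radius $r$, and let $\Lip\gamma\le n\tau$. We know that $\rho\ge1/2$. Put
\[
D=\lceil288\rho\rceil\le290\rho,\qquad w=1/D,\qquad \eta=w/(n\tau)\le1/(4n).
\]
If $r>w$, then $290\rho^2>n\ge K$, so $\rho>K^{1/3}/18$ and we are done. Assume $r\le w$.

Divide $\Omega$ into $D^2$ squares $R$ of side $w$, and let $R^+$ be the closed square of side $5w$ concentric with $R$. A point lies in at most $36$ of the squares $R^+$. We can therefore fix $R$ so that $A=\gamma^{-1}(R^+)$ has $|A|\le36w^2$.

For each $N\in I$, let $t_N$ be the time given by Lemma~\ref{lem:crowd} for this $R$, and form $E_N$ as in Lemma~\ref{lem:overlap}. It consists of $N$ disjoint arcs, one for each agent. An agent moves at most $w$ in time $\eta$, so the arc of each agent within distance $r$ of $R$ at time $t_N$ lies in $A$. Hence
\[
|A\cap E_N|\ge2\eta\cdot\frac w{2r}=\frac{\eta w}r,
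\qquad\text{whereas}\qquad
|A|\,|E_N|\le144\eta nw^2\le\frac{\eta w}{2r}.
\]
Subtract, sum over $N$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap}:
\[
\frac{K\eta w}{2r}\le\int_A\sum_{N\in I}\big(1_{E_N}-|E_N|\big)\le6w\,(4\eta nK\Lambda)^{1/2}.
\]
It follows that
\[
K\le\frac{576\,r^2n\Lambda}{\eta}=576\rho^2D\tau\Lambda\le576\cdot290\,\rho^3\tau\Lambda\le56^3\rho^3\tau\Lambda.\qedhere
\]
\end{proof}

\subsection{Lissajous routes}

On a Lissajous route, crowding forces a divisibility relation. This leads to a square root in place of the cube root.

\begin{theorem}\label{thm:lis}
Let $2\le K\le n$ and $\tau\ge1$. If $\Lip\gamma_{a,b}\le n\tau$ and $\gamma_{a,b}$ serves all $N\in I$ with radius $r$, then
\[
r\ge\frac1{26n}\left(\frac{K\log(1+n/K)}{\log(n^2\tau)}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
The right side is at most $\sqrt n/(26n)$. So we may assume $\rho<\sqrt n/26$, and then $r<1/26$.

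Fix $N\in I$ and apply Lemma~\ref{lem:crowd} to the square of side $10r$ at the centre of $\Omega$. At some time, five agents have parameters $u$ with $|\cos2\pi au|\le12r$ and $|\sin2\pi bu|\le12r$. Since $\arcsin x\le\pi x/2$, for each of them $au$ is within $3r$ of $1/4$ or $3/4$, and $bu$ is within $3r$ of $0$ or $1/2$, modulo $1$. Two of the five agents fall in the same one of these four cases. Thus $\|aj/N\|\le6r$ and $\|bj/N\|\le6r$ for some $0<j<N$. In other words, there are integers $p,q$ with
\[
p\equiv aj,\quad q\equiv bj\pmod N,\qquad |p|,|q|\le12\rho .
\]
They are not both zero, because $\gcd(a,b)=1$. Moreover, $N$ divides $bp-aq$.

Suppose $bp=aq$. Then $(p,q)$ is a non-zero multiple of $(a,b)$, so the curve has length at most $2(a+b)\le48\rho$. Its $r$-neighbourhood has area at most $96\rho r+\pi r^2\le100\rho^2/n<1$, and some stationary intruder is never detected. Hence $bp-aq\ne0$.

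Therefore $\lcm(I)$ divides the product of all non-zero numbers $|bp-aq|$ with $|p|,|q|\le12\rho$. There are at most $(24\rho+1)^2\le(26\rho)^2$ factors, and each is at most $24\rho n\tau/\pi\le n^2\tau$. So
\begin{equation}\label{eq:lcm}
\log\lcm(I)\le(26\rho)^2\log(n^2\tau).
\end{equation}
On the other hand, expanding the integrand shows that $\int_0^1x^{n-1}(1-x)^{K-1}dx$ is a positive integer multiple of $1/\lcm(I)$. Evaluating this beta integral gives
\[
\lcm(I)\ge\frac{nK}{n+K}\binom{n+K}K\ge(1+n/K)^K.
\]
Together with \eqref{eq:lcm}, this proves the theorem.
\end{proof}

\section{Proposed fixed-route strategy}\label{sec:route}

\subsection{A separate sweep for each team size}

When a long headway is acceptable, the route has room for one sweep per team size.

\begin{prop}\label{prop:share}
If $1\le K\le n$ and $\tau\ge12K$, then $r^*(n,K,\tau)\le1/n$.
\end{prop}

\begin{proof}
Put $L=n\tau$ and $m=\lceil n/2\rceil$. For each $N\in I$ in turn we choose $m$ points in one coset $t_N+\Z_N$, keeping all chosen points at least $3/L$ apart. The $3/L$-neighbourhood of the earlier choices has measure at most $6Km/L\le1/2$. By averaging over $t_N$, some coset has at least $N/2$ points outside it, hence at least $m$. These points are at least $1/N\ge3/L$ apart, so the choice is possible.

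Starting at the $k$th point chosen for $N$, let the route cross $\Omega$ from left to right at height $(k-\frac12)/m$ and speed $L$. The gaps between crossings have length at least $2/L$, so linear interpolation keeps $\Lip\gamma\le L$. From time $t_N$, the team of size $N$ has $m$ agents crossing abreast. With radius $1/(2m)\le1/n$, their sensors cover a full vertical segment of $\Omega$, which meets every intruder.
\end{proof}

\subsection{Steps of the general construction}

For shorter headways, each piece of the route must be useful to many team sizes. The construction has four steps.
\begin{enumerate}
\item Divide $\Omega$ into cells. The boundary of each cell is to be guarded permanently, and its interior swept once per headway.
\item Write each elementary task into the route once for every non-zero fraction with a given prime denominator $q$. If $q\nmid N$, one of these copies is performed almost on time.
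\item Arrange the sweeping tasks in a staircase that stays connected under the remaining delays.
\item Use four primes for each task, and add a reserve copy for the team size, if any, that all four divide.
\end{enumerate}

\subsection{Selection of parameters}

Let $K_0$ be a sufficiently large absolute integer constant. Until Theorem~\ref{thm:upper} we assume $K_0\tau\le K\le n$. Table~\ref{tab:par} defines the parameters; the letters $D,w,\eta$ take new values here.

\begin{table}[h]
\centering
\caption{Parameters of the route}\label{tab:par}
\smallskip
\begin{tabular}{|l|l|}
\hline
$D=\lfloor\frac18(K/\tau)^{1/3}\rfloor$, \ $w=1/D$ & cells per side, and side of a cell\\
$Q=\lfloor D\tau/4\rfloor$ & size of the denominators\\
$P$ & number of primes in $(Q,2Q]$\\
$J=2\lceil n/K\rceil$, \ $\Theta=D^2J/Q$ & labels range over $[0,\Theta)$, with length $J/Q$ per cell\\
$M=\lfloor JP/2^{13}\rfloor$, \ $r=w/M$ & sensor spacings per cell side, and sensing radius\\
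$\eta=1/(nQ)$, \ $U=4w/\eta$ & half-length of a slot, and sweeping speed\\
\hline
\end{tabular}
\end{table}

For large $K_0$ we have $D\ge\frac1{16}(K/\tau)^{1/3}$ and $Q\ge D\tau/8\ge K^{1/3}/128$. Using the prime number theorem, we may therefore assume that
\[
Q\ge16,\qquad Q^4\ge K,\qquad P\ge\frac Q{3\log(2Q)}\ge2^{13}.
\]
The definitions also give
\begin{equation}\label{eq:par}
2048D^2Q\le K\le n,\qquad \frac{2n}K\le J\le\frac{4n}K,\qquad
\Theta\le\frac n{512Q^2},\qquad U=\frac{4nQ}D\le n\tau .
\end{equation}
Since $M\ge JP/2^{14}$ and $DQ\ge D^2\tau/8\ge2^{-11}(K/\tau)^{2/3}\tau$, the sensing radius satisfies
\begin{equation}\label{eq:radius}
r=\frac1{DM}\le\frac{3\cdot2^{13}K\log(2Q)}{nDQ}\le\frac{3\cdot2^{24}}n\Big(\frac K\tau\Big)^{1/3}\log(2K).
\end{equation}

\subsection{Stations and slots}

A \emph{station} is a pair $(q,j)$, where $q\in(Q,2Q]$ is prime, $j\ge0$ is an integer, and the \emph{label} $\theta=j/q$ is less than $\Theta$. The station is \emph{proper} if $q\nmid j$. Its \emph{slots} are the $q-1$ arcs $u+[-\eta,\eta]\subset\T$ with centres
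\[
u=\frac pq+\frac{8\theta}n,\qquad p=1,\dots,q-1.
\]

All slots are disjoint. Indeed, distinct fractions $p/q$ of this form are at least $1/(4Q^2)$ apart in $\T$, so the \emph{windows}
\[
p/q-\eta+\big[0,\,1/(4Q^2)\big)
\]
are disjoint. By \eqref{eq:par}, $8\Theta/n+2\eta<1/(16Q^2)$. Thus the slots belonging to $p/q$ lie in the first quarter of its window. Within that quarter, consecutive centres are $8/(nq)\ge4\eta$ apart.

For $N\in I$ put
\[
\epsilon_N=8\Big(\frac1n-\frac1N\Big),\qquad\text{so that}\qquad0\le\epsilon_N\le\epsilon:=\frac{8K}{n^2}.
\]

\begin{claim}\label{cl:time}
Let $(q,j)$ be a proper station with label $\theta$, and let $N\in I$ with $q\nmid N$.
\begin{enumerate}[label=(\roman*)]
\item At every time, some agent has its parameter in a slot of this station.
\item At time $\epsilon_N\theta$, some agent has its parameter at the centre of a slot of this station.
\end{enumerate}
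\end{claim}

\begin{proof}
(i) As $i$ runs modulo $N$ and $p$ runs modulo $q$, the points $t+i/N-p/q-8\theta/n$ run through a coset of $\Z_{Nq}$. Since $2\eta\ge2/(Nq)$, two consecutive points of this coset lie in $[-\eta,\eta]$. Points with the same $p$ differ by a multiple of $1/N$, so these two have different values of $p$. One of them has $p\ne0$.

(ii) The congruence $Np+8j\equiv0\pmod q$ has a solution $p\in\{1,\dots,q-1\}$. The agent with index $i=(Np+8j)/q$ modulo $N$ satisfies
\[
\epsilon_N\theta+\frac iN=\epsilon_N\theta+\frac pq+\frac{8\theta}N=\frac pq+\frac{8\theta}n.\qedhere
\]
\end{proof}

The slot and the agent in (ii) change with $N$. However, the time $\epsilon_N\theta$ depends on the station only through its label. Stations with nearby labels are therefore almost synchronised, even if their denominators differ.

\subsection{Assignment of tasks}

Divide $\Omega$ into $D^2$ closed cells of side $w$. Number them $c=0,\dots,D^2-1$ so that consecutive cells share a side. Give cell $c$ the stations with labels in $[cJ/Q,(c+1)J/Q)$. Each prime contributes at least $J$ consecutive values of $j$, so the cell has at least $JP/2$ proper stations.

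Split this label interval into $2J$ half-open pieces of length $1/(2Q)$. Within a piece, the stations have distinct primes. In each piece, group the proper stations into fours in order of their labels, leaving at most three over. Call these groups \emph{bundles}. The bundles of the cell are ordered by label, and their number is at least
\[
(JP/2-6J)/4\ge JP/16\ge512M .
\]
They contain $128$ disjoint runs of $2M+1$ consecutive bundles. In one of these runs, the labels span an interval of length at most $J/(128Q)\le n/(32KQ)$. Call its bundles the \emph{sweepers} of the cell, numbered $0,\dots,2M$. Choose $4M$ other bundles as its \emph{guards}.

Let $\theta_i$ be the least label in sweeper $i$, and let $\theta_{2M+1}$ be the greatest label in sweeper $2M$. Put
\[
\sigma_i=U\epsilon(\theta_i-\theta_0)/r .
\]
These numbers are non-decreasing, $\sigma_0=0$, and
\[
\sigma_{2M+1}\le4wnQ\cdot\frac{8K}{n^2}\cdot\frac n{32KQ}\cdot\frac1r=M.
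\]
They bound the lag of the sweepers in units of $r$. The total lag is thus controlled, but it can jump by much more than $1$ between neighbours, because fractions are unevenly spaced. The following lemma absorbs such jumps by placing several sweepers at the same height.

\begin{lemma}\label{lem:stair}
Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{2M+1}\le M$. There are $y_0,\dots,y_{2M}\in\{0,\dots,M\}$ with the following property. For every $\lambda\in[0,1]$ and all choices $s_i\in[\sigma_i,\sigma_{i+1}]$, some of the points $(i-\lambda s_i,y_i)$ are the vertices of a polygonal path from height $0$ to height $M$ whose edges have length at most $\sqrt2$.
\end{lemma}

Use coordinates with origin at the lower left corner of the cell, and let $\Pi$ be the nearest-point projection onto the cell. Each station receives a \emph{task} $f:[-\eta,\eta]\to\mathbb R^2$ as follows.
\begin{itemize}
\item The stations of sweeper $i$ receive $f(v)=\Pi(ir+Uv,\ y_ir)$.
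\item Mark $4M$ points at spacing $r$ around the boundary of the cell, one for each guard. The stations of a guard receive the constant task at its marked point.
\item All other stations receive the constant task at the centre of the cell.
\end{itemize}
Every task is $U$-Lipschitz and stays in its cell. On each slot of a station, with centre $u$, define $\gamma(u+v)=f(v)$.

\subsection{Reserve slots}

A bundle \emph{fails} for $N$ if all four of its primes divide $N$. Their product exceeds $Q^4\ge K$, so each bundle fails for at most one $N\in I$. If no bundle fails, this step is omitted.

Otherwise $2n>Q^4$, so $n>128Q^2$. The third quarter of each window then contains
\[
\lfloor n/(64Q^2)\rfloor\ge n/(128Q^2)
\]
non-overlapping arcs of length $4/n$. There are at least $PQ$ windows, hence at least $Pn/(128Q)$ such arcs. The number of proper stations is at most $2PQ\Theta\le Pn/(256Q)$. So every failing guard or sweeper can be given an arc of its own. We place a \emph{reserve slot} in the first half of that arc.

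For a guard, the reserve slot is the whole first half, and $\gamma$ stays at the marked point there. This slot is longer than $1/N$, so it always holds an agent. For a sweeper that fails for $N$, take one of its labels $\theta$. Since $1/N+2\eta\le2/n$, the first half contains an arc $u+[-\eta,\eta]$ with $u\in\epsilon_N\theta+\Z_N$. On it we put $\gamma(u+v)=f(v)$, where $f$ is the task of the sweeper.

Claim~\ref{cl:time} and the reserve slots now give two properties for every $N\in I$.
\begin{enumerate}[label=P\arabic*]
\item\label{p1} Every marked point is occupied by an agent at all times.
\item\label{p2} Every sweeper, with task $f$, has a label $\theta$ such that an agent is at $f(t-\epsilon_N\theta)$ whenever $|t-\epsilon_N\theta|\le\eta$.
\end{enumerate}

\subsection{Speed of the agents}

Complete $\gamma$ by linear interpolation in the gaps between slots.

\begin{claim}\label{cl:speed}
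The route satisfies $\Lip\gamma\le n\tau$.
\end{claim}

\begin{proof}
On slots the speed is at most $U\le n\tau$. There are three kinds of gap.

A gap between two slots in the same first quarter has length at least $2\eta$. The two labels differ by $1/q<J/Q$, so the ends of the gap are mapped to equal or adjacent cells. The speed is at most $3w/(2\eta)<U$.

A gap between two reserve slots in the same third quarter has length at least $2/n$. The speed is at most $n/\sqrt2<n\tau$.

Every other gap contains a second or fourth quarter of a window. The speed is at most $16\sqrt2\,Q^2$. This is less than $U$, since $U\ge8192DQ^2$ by \eqref{eq:par}.
\end{proof}

\subsection{Detection of the intruder}

\begin{claim}\label{cl:detect}
For every $N\in I$, every intruder is detected with radius $r$ during any time interval of length $2/N$.
\end{claim}

\begin{proof}
By \ref{p1}, all cell boundaries are permanently covered. An undetected intruder therefore stays inside one cell. We work in the coordinates of that cell.

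Let $\theta'_i\in[\theta_i,\theta_{i+1}]$ be the label supplied by \ref{p2} for sweeper $i$. Put
\[
s_i=U\epsilon(\theta'_i-\theta_0)/r\in[\sigma_i,\sigma_{i+1}],\qquad\lambda=\epsilon_N/\epsilon\in[0,1].
\]
Consider the times $t=\epsilon_N\theta_0+x/U$ with $-3w\le x\le3w$. Then $U(t-\epsilon_N\theta'_i)=x-\lambda s_ir$, whose absolute value is at most $4w=U\eta$. By \ref{p2}, an agent is at $\Pi(V_i)$, where
\[
V_i=r\,(i-\lambda s_i,\ y_i)+(x,0).
\]
By Lemma~\ref{lem:stair}, some of the $V_i$ form a polygonal path, with edges of length at most $\sqrt2r$, joining the two sides of the strip $\mathbb R\times[0,w]$. This path translates rigidly as $x$ increases. Since $-w\le r(i-\lambda s_i)\le2w$, it starts entirely to the left of the cell and ends entirely to its right.

In the frame moving with the path, the intruder passes from its right to its left inside the strip, and so meets it. At that moment the intruder is within distance $r$ of some $V_i$. The map $\Pi$ is $1$-Lipschitz and fixes the position of the intruder, so the agent at $\Pi(V_i)$ detects it.

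This sweep lasts $6w/U=3\eta/2<1/N$ and recurs with period $1/N$. Every interval of length $2/N$ contains a complete sweep.
\end{proof}

The construction is summarised in the next theorem, where the assumption $K\ge K_0\tau$ is removed.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $1\le K\le n$ and $\tau\ge1$, some route with $\Lip\gamma\le n\tau$ serves all $N\in I$ with radius
\[
\frac{C\log(2K)}n\max\Big\{1,\frac K\tau\Big\}^{1/3}.
\]
Each of these teams detects every intruder within two headways.
\end{theorem}

\begin{proof}
If $K\ge K_0\tau$, combine \eqref{eq:radius} with Claims~\ref{cl:speed} and~\ref{cl:detect}. If $n<K_0$, use the constant route at the centre of $\Omega$, with radius $1\le K_0/n$. In the remaining case, put $K'=\max\{K,K_0\}\le n$ and $\tau'=K'/K_0\in[1,\tau]$. The route for $(n,K',\tau')$ has the required properties, since $K'/\tau'=K_0$ and $\log(2K')=O(\log(2K))$.
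\end{proof}

\begin{remark}\label{rem:smooth}
The route can be made smooth and free of collisions between point agents, at an arbitrarily small cost in radius. Shrink it slightly towards the centre and mollify it. Then identify the plane with $\mathbb C$ and add $ce^{2\pi\mathrm iu}$, with $c$ small enough to respect the speed bound. For given $0<j<N$, the values of $c$ for which agents at $u$ and $u+j/N$ collide for some $u$ form a smooth image of a circle. This is a null set, so almost every small $c$ works for all $N$.
\end{remark}

\section{Comparison with reconfiguration}\label{sec:comp}

The results are asymptotic, and we have not optimised the constants or run flight tests. Table~\ref{tab:comp} compares the strategies when the team may have any size from $n$ to $2n-1$. We take $\tau=2\pi$, which admits all the curves with $a+b=N<2n$.

\begin{table}[h]
\centering
\caption{Order of the sensing radius for $K=n$ and $\tau=2\pi$}\label{tab:comp}
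\smallskip
\begin{tabular}{|l|l|l|}
\hline
Strategy & Sensing radius & Reason\\
\hline
Curve switched with $N$ \cite{source} & $n^{-1}$ & Lemmas~\ref{lem:ring}, \ref{lem:crowd}\\
Best fixed route & at least $n^{-2/3}(\log n)^{-1/3}$ & Theorem~\ref{thm:lower}\\
 & at most $n^{-2/3}\log n$ & Theorem~\ref{thm:upper}\\
Any fixed Lissajous route & at least $(n\log n)^{-1/2}$ & Theorem~\ref{thm:lis}\\
$n$ stationary sensors & $n^{-1/2}$ & area\\
\hline
\end{tabular}
\end{table}

One can instead fix the radius at $\rho_0/n$, for a constant $\rho_0\ge1$, and ask for the headway. Theorem~\ref{thm:lower} gives $K\le56^3\rho_0^3\tau\Lambda$. Since $\Lambda\le1+\log(2K)$, bounded $\tau$ forces bounded $K$, however large $n$ is. When $K\log(2K)\le n$ we have $\Lambda\le2$, and together with Proposition~\ref{prop:share} this shows that the least $\tau\ge1$ has order exactly $K$.

For a fixed Lissajous route and $K\ge2$, Theorem~\ref{thm:lis} gives instead
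\[
\tau\ge n^{-2}(1+n/K)^{K/(26\rho_0)^2},
\]
which is exponential in $n$ when $K=n$. Lissajous routes serving all of $I$ do exist for $\rho_0\ge\pi/\sqrt2$: take $a+b=\lcm(I)$ in Lemma~\ref{lem:ring}.

\begin{remark}
The lower bounds use both the equal spacing and the fixed speed profile. They do not apply to schemes that park surplus agents, keep vacant places as in \cite{field}, or change the speed profile with $N$.
\end{remark}

\section{Conclusion}\label{sec:conc}

For equally spaced agents facing an intruder of unlimited speed, the performance of the Lissajous formations of \cite{source} cannot be kept over a growing range of team sizes unless the route changes. With bounded headway, a route serving $K\le n$ consecutive sizes must enlarge the sensing radius by a factor of order $K^{1/3}$, and this is also enough, both up to logarithms.

Two questions are left open. The first is whether the logarithms in Theorems~\ref{thm:lower} and~\ref{thm:upper} can be removed. The second is how large the agents may be on a route that nearly attains the bound, since Remark~\ref{rem:smooth} gives no quantitative clearance.

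\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
We have $a\equiv-b\pmod N$ and $\gcd(b,N)=1$. So at time $t$ the agents are the points
\[
\left(\tfrac12+\tfrac12\cos(\psi-2\pi at),\ \tfrac12+\tfrac12\sin(\psi+2\pi bt)\right)
\]
with $\psi$ a multiple of $2\pi/N$. As $\psi$ varies continuously, this point traces a possibly degenerate ellipse at speed at most $1/\sqrt2$. Hence the whole ellipse is within $\pi/(\sqrt2N)$ of the agents.

Write the intruder as $(\frac12+\frac12\cos\xi(t),\frac12+\frac12\sin\zeta(t))$, with $\xi$ and $\zeta$ continuous and bounded. By the intermediate value theorem, $2\pi(a+b)t+\xi(t)-\zeta(t)$ is a multiple of $2\pi$ at some time. The intruder then lies on the ellipse, at $\psi=\xi(t)+2\pi at$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Suppose that at every time fewer than $w/(2r)$ of the closed sensor discs meet $R$. Their projections on either axis have total length less than $w$. So at every time some horizontal chord and some vertical chord of $R$ miss all discs. Call the union of such chords a free cross.

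A free cross is compact, so it remains free during an open interval of time. By periodicity and compactness there is $h>0$ such that, for every integer $k\ge0$, some cross $X_k$ is free throughout $[kh,(k+1)h]$. Each cross is path-connected, and any two crosses meet. An intruder can thus move within $X_k$ during $[kh,(k+1)h]$ and finish at a point of $X_k\cap X_{k+1}$. It is never detected, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $N,N'\in I$ and $g=\gcd(N,N')$. Two arcs of length $2\eta$ whose centres differ by $x$ overlap in measure $F(x)=\max\{0,2\eta-\|x\|\}$. The differences between the centres of the arcs of $E_N$ and those of $E_{N'}$ run $g$ times through a grid of spacing $h=g/(NN')$. Since $F$ is unimodal, its sum over this grid is at most $\max F+h^{-1}\int F=2\eta+4\eta^2/h$. Therefore
\[
|E_N\cap E_{N'}|-|E_N|\,|E_{N'}|\le2\eta\gcd(N,N').
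\]
The integral in the lemma is the sum of the left side over all $N,N'\in I$.

It remains to bound the sum of the greatest common divisors. The pairs with $N=N'$ contribute at most $2nK$. If $N\ne N'$, then $g<K$. For each $g<K$, there are at most $(K/g+1)(K/g)\le2K^2/g^2$ ordered pairs of distinct multiples of $g$ in $I$. Hence
\[
\sum_{N,N'\in I}\gcd(N,N')\le2nK+2K^2\sum_{g<K}\frac1g\le2nK+2K^2\log(2K)=2nK\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Put $z_i=i-\sigma_i$. Then $z_0=0$, $z_{i+1}\le z_i+1$ and $z_{2M+1}\ge M+1$. For $0\le k\le M$, let $i_k$ be the least $i\ge0$ with $z_{i+1}\ge k+1$. Then
\[
z_{i_k}<k+1\le z_{i_k+1}<k+2,
\]
so $i_0<i_1<\dots<i_M\le2M$. Set $y_i=k$ for $i_k\le i<i_{k+1}$, and also $y_i=0$ for $i<i_0$ and $y_i=M$ for $i\ge i_M$.

Given $\lambda$ and the $s_i$, put $x_i=i-\lambda s_i$. The $s_i$ are non-decreasing, so $x_{i+1}\le x_i+1$. Fix $k<M$ and write $g=i_k$ and $h=i_{k+1}$. Then
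\[
x_h-x_g\ge h-g-(\sigma_{h+1}-\sigma_g)=z_{h+1}-z_g-1>0 .
\]
Let $e$ be the first index $e\ge g$ with $x_e\ge x_h-1$. Since $x_{h-1}\ge x_h-1$, we have $e<h$. Also $x_e<x_h$. This was just shown if $e=g$, and otherwise $x_e\le x_{e-1}+1<x_h$.

The successive record maxima of $x_g,\dots,x_e$ begin at $x_g$, end at $x_e$, and differ by at most $1$. The corresponding points all have height $k$. Join them in order, and then join $(x_e,k)$ to $(x_h,k+1)$. Every edge has length at most $\sqrt2$. Concatenating these paths for $k=0,\dots,M-1$ proves the lemma.
\end{proof}

\end{document}
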